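# Universality of k-step M-estimators in transformation models, and the bias of monotone steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study k-step M-estimators whose score function may depend on the step, but not on the data. In models of location, scale, regression with intercept, and multivariate location and scatter, they approximate every continuous equivariant functional uniformly on compact sets of distributions, from any bounded start. If the model distribution puts no mass on hyperplanes, they can also combine the bias curve of any equivariant estimator (with bounded bias that vanishes at the model) with any smooth influence function that is constant outside a compact set. This holds up to an arbitrarily small error, for contamination up to any fixed fraction below 1/2. For monotone steps at the gaussian model, started from the median or the median deviation, efficiency $1-\delta$ does cost bias. For location, the number of steps needed to keep the bias bounded is of order $\log\log(1/\delta)$, and we find the constant. For scale no number of steps suffices, and the least explosion bias is $(\log\log(1/\delta))^{1/2+o(1)}$.

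## 1 Introduction

The bias curve of an estimator records the largest error that a given fraction of contamination can cause. Estimators with a low bias curve are often inefficient. At the gaussian location model the median has the lowest possible curve (Huber 1964) and an efficiency of 64%, and in the scale model the median deviation reaches only 37%. The usual remedy is to start from such an estimator and carry out $k$ steps of an M-estimation algorithm (Bickel 1975).

Rousseeuw and Croux (1994) computed the bias curves of the resulting estimators of location and scale. With Huber's score functions the bias grows with $k$, slowly for location and quickly for scale. They saw this as the price of the added efficiency, and advised taking one or two steps. Related work has found the best trade-off among M-estimators of location (Martin and Zamar 1993), and has studied the bias of particular multi-stage regression estimators (Simpson and Yohai 1998, Gervini and Yohai 2002, Berrendero, Mendes and Tyler 2007). To our knowledge, it has not been determined whether the price is inherent in taking steps.

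We answer this question for steps whose score functions may differ from each other. The main result is that k-step M-estimators are universal. In the standard transformation models they can imitate any continuous equivariant estimator on a compact set of distributions. Under mild conditions, and up to an arbitrarily small error, they can take their bias curve from one estimator and their influence function from another. The price found by Rousseeuw and Croux is thus tied to their monotonicity conditions. Under those conditions, and at the gaussian model, we find how it grows as the efficiency tends to 1. Additional steps can keep it bounded for location but not for scale.

Outside the class of k-step M-estimators it is easy to combine efficiency with low bias, by constraining an efficient estimate to stay near a robust one (compare Maronna and Yohai 2015). A k-step M-estimator has no such device, since it remembers only its current value and moves by a plain average. Our proof of universality uses Lie brackets, in the manner of ensemble control (Agrachev, Baryshnikov and Sarychev 2016) and of work on equivariant neural networks (Li, Lin and Shen 2022, Agrachev and Letrouit 2024). In those networks the data points can be moved individually. Here only the parameter moves, and the approximation must hold for all sample sizes and all contaminating distributions at once.

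Sections 2 and 3 treat monotone steps for location and for scale. Section 4 drops monotonicity and contains the main results, Propositions 4 and 5. Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Estimation of location

For a central distribution $F$, let $\mathcal F_\varepsilon$ be the set of all distributions $(1-\varepsilon)F+\varepsilon H$. In this section and the next, $F=\Phi$ and $0<\varepsilon<1/2$ is fixed. Efficiencies are computed from influence functions, and expectations without a subscript refer to $F$.

The bias curve of a location functional is $B(\varepsilon,T)=\sup_{G\in\mathcal F_\varepsilon}|T(G)|$. Starting from the median $T^0$, we put
$$T^j(G)=T^{j-1}(G)+E_G[\psi_j(X-T^{j-1}(G))],\qquad j=1,\dots,k. \tag{2.1}$$
The step length is absorbed in $\psi_j$. We call the steps *monotone* if

**(P)** Each $\psi_j$ is odd, bounded, continuous and nondecreasing, and $t\mapsto t+E[\psi_j(X-t)]$ is nondecreasing.

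The last condition is that of Proposition 1 of Rousseeuw and Croux (1994), and their recursion remains valid: $b_j=B(\varepsilon,T^j)$ satisfies
$$b_j=b_{j-1}+(1-\varepsilon)E[\psi_j(X-b_{j-1})]+\varepsilon\psi_j(\infty),\qquad b_0=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big). \tag{2.2}$$

Let $b(k,\delta)$ be the infimum of $B(\varepsilon,T^k)$ over all monotone k-step M-estimators with efficiency at least $1-\delta$. Write $[x]_c=\min(c,\max(x,-c))$ for Huber's function, and put $c_\delta=\sqrt{2\log(1/\delta)}$.

**Proposition 1.** *For each $q\in(2\varepsilon,1)$ there is a constant $C=C(\varepsilon,q)$ such that, for all $k\ge1$ and all sufficiently small $\delta$,*
$$\frac{(2\varepsilon)^k c_\delta}{4k}\le b(k,\delta)\le C(1+q^kc_\delta). \tag{2.3}$$
*The upper bound holds for an estimator with exactly the influence function of Huber's M-estimator with $c=c_\delta$.*

For fixed $k$ the bias therefore tends to infinity as the efficiency tends to 1. But each further step can reduce it by a factor close to $2\varepsilon$, at no loss of efficiency, until it is bounded. The critical number of steps is
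$$k^*(\delta)=\frac{\log\log(1/\delta)}{2\log(1/(2\varepsilon))}.$$
As $\delta\to0$, the bias $b(k,\delta)$ stays bounded if $\liminf k/k^*>1$, and diverges if $\limsup k/k^*<1$. The estimator in the proof begins with an ordinary Huber step. It continues with steps proportional to $[x]_R-[x]_r$, in which the cutoffs $R$ and $r$ decrease geometrically.

## 3 Estimation of scale

The explosion bias of a scale functional is $B^+(\varepsilon,S)=\sup_{G\in\mathcal F_\varepsilon}S(G)$. We start from $S^0(G)=\operatorname{med}_G|X|/\Phi^{-1}(3/4)$ and put
$$S^j(G)^2=S^{j-1}(G)^2\,E_G[\rho_j(X/S^{j-1}(G))]. \tag{3.1}$$
Here the steps are called *monotone* if

**(R)** Each $\rho_j$ is even, bounded, continuous, nonnegative and nondecreasing in $|x|$, with $E[\rho_j]=1$, and $s\mapsto s^2E[\rho_j(X/s)]$ is nondecreasing.

The last condition is that of Proposition 3 of Rousseeuw and Croux (1994). We also allow $\rho_j(0)>0$, which amounts to damping the step. Their recursion for $v_j=B^+(\varepsilon,S^j)^2$ becomes
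$$v_j=v_{j-1}\big\{(1-\varepsilon)E[\rho_j(X/\sqrt{v_{j-1}})]+\varepsilon\rho_j(\infty)\big\}. \tag{3.2}$$
Let $b^+(k,\delta)$ be the infimum of $B^+(\varepsilon,S^k)$ over all monotone k-step M-estimators with efficiency at least $1-\delta$.

**Proposition 2.** *Let $\delta\to0$. For each fixed $k\ge1$, the quantity $b^+(k,\delta)^2$ is of exact order $\log(1/\delta)$. Moreover, for a constant $C=C(\varepsilon)$,*
$$(\log\log(1/\delta))^{1-o(1)}\le\inf_{k\ge1}b^+(k,\delta)^2\le C\log\log(1/\delta). \tag{3.3}$$

So the contrast between location and scale that Rousseeuw and Croux observed for Huber's functions persists over the whole monotone class. For scale, more steps help a great deal, but the explosion bias diverges however they are chosen.

## 4 Steps that need not be monotone

An explicit example shows how much changes without monotonicity. We keep a single increasing score function, and take $m$ short steps backward followed by $m$ short steps forward.

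**Proposition 3.** *Let $\psi$ be bounded, nondecreasing and Lipschitz with constant $\ell$, and suppose that $t\mapsto E_F[\psi(X-t)]$ has value $0$ and derivative $-1$ at $t=0$. Let $0<h\le1/\ell$. In (2.1) take $\psi_j=-h\psi$ for $j\le m$ and $\psi_j=h\psi$ for $m<j\le2m$. Then for every $m$, every $T^0$ and every distribution $G$,*
$$|T^{2m}(G)-T^0(G)|\le h\sup|\psi|. \tag{4.1}$$
*If $T^0(F)=0$ and $T^0$ has an influence function, then*
$$IF(x;T^{2m},F)=\psi(x)+(1-h^2)^m\{IF(x;T^0,F)-\psi(x)\}.$$

The contraction produced by steps of opposite sign has also been used in min-max optimization (Shugart and Altschuler 2025).

Applied to $\log|X|$, Proposition 3 covers scale. Take Huber's $\rho(x)=\min(x^2,2.38^2)$, for which $\sup|\psi|=2.70$, with $h=0.01$ and $m=10^5$. The resulting estimator has 95% gaussian efficiency, yet it lies within 3% of the median deviation whenever the latter is positive. The M-estimator with the same $\rho$ explodes at 17% contamination.

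We now turn to general transformation models, and assume that

**(M)** The parameter space $\Theta$ is an open convex subset of $\mathbb R^q$. It is a group with identity $0$ and product $\theta\circ u=\theta+L_\theta u$, where the matrix $L_\theta$ is smooth in $\theta$. It acts smoothly on an open set $\mathcal X\subset\mathbb R^d$. It has a normal one-parameter subgroup $\{a_s\}$ such that, for each compact $K\subset\mathcal X$, the Lebesgue measure of $\{s:a_sx\in K\}$ is bounded uniformly in $x$.

This covers the following models.

1. *Location:* $\theta x=x+\theta$, where $a_s$ shifts one coordinate.
2. *Scale:* $\theta=\sigma^2-1$ acts on $|x|\in(0,\infty)$ by multiplication by $\sigma$, and $\{a_s\}$ is the whole group.
3. *Regression with intercept and unknown scale:* $\theta=(\alpha,\beta,\sigma-1)$ maps $(z,y)$ to $(z,\alpha+z'\beta+\sigma y)$, and $a_s$ shifts $y$. Without carriers this is the location-scale model.
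4. *Multivariate location and scatter:* $\theta=(\mu,\Sigma-I)$ maps $x$ to $\mu+Ax$, where $A$ is the lower triangular Cholesky factor of $\Sigma$. Here $a_s$ shifts the last coordinate.

If $X\sim G$, we write $G^\theta$ for the distribution of the residual $\theta^{-1}X$. A functional is *equivariant* if $T(G)=\theta\circ T(G^\theta)$. Let $\Psi$ be the class of smooth functions $\mathcal X\to\mathbb R^q$ that are constant outside a compact set. (In the scale model, an observation at zero receives this constant value.) Given $\psi_1,\psi_2,\ldots\in\Psi$ with values in $\Theta$, we define
$$T^j(G)=T^{j-1}(G)\circ E_G\big[\psi_j\big(T^{j-1}(G)^{-1}X\big)\big]. \tag{4.2}$$
In the first two models this has the form (2.1) and (3.1). If $T^0$ is equivariant, so is $T^k$. Since the steps are bounded, $T^k$ has the breakdown point of $T^0$.

**Proposition 4.** *Assume (M). Let $\mathcal G$ be a weakly compact set of distributions on $\mathcal X$, and let $T$ be equivariant and weakly continuous on $\{G^\theta:G\in\mathcal G,\theta\in\Theta\}$. Suppose that $T^0$ maps $\mathcal G$ into a compact subset of $\Theta$. Then for each $\eta>0$ there is a k-step M-estimator (4.2) with*
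$$\sup_{G\in\mathcal G}|T^k(G)-T(G)|\le\eta .$$

This does not yet settle the question about bias. Contamination neighborhoods are not compact, estimators of low bias may be discontinuous, and uniform closeness says nothing about efficiency. For the next result we assume that

**(F)** $F(\mathcal X)=1$, and as $\theta$ leaves every compact subset of $\Theta$, all vague limit points of $F^\theta$ are singular with respect to $F$.

In the four models above, (F) holds whenever $F$ gives zero probability to hyperplanes (see the Appendix).

We describe the bias of $T$ by the closed convex hull $K(\varepsilon,T)$ of $\{T(G):G\in\mathcal F_\varepsilon\}$. The prescribed influence function will be any $\psi\in\Psi$ that satisfies the usual consistency conditions
$$E_F[\psi]=0,\qquad \frac{\partial}{\partial\theta}E_F[\psi(\theta^{-1}X)]\Big|_{\theta=0}=-I. \tag{4.3}$$

**Proposition 5.** *Assume (M) and (F), and let $0<\varepsilon_0<1/2$. Let $T$ be any equivariant functional such that $K(\varepsilon,T)$ is a compact subset of $\Theta$ for some $\varepsilon>\varepsilon_0$, and shrinks to $\{0\}$ as $\varepsilon\downarrow0$. Let $\psi\in\Psi$ satisfy (4.3), let $C\subset\Theta$ be compact, and let $\eta>0$. Then there are steps $\psi_1,\dots,\psi_k$, continued periodically by $\psi_{j+k}=\psi_j$, such that the following holds for every $T^0$ that maps $\mathcal F_{\varepsilon_0}$ into $C$.*

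*(a) As $m\to\infty$, $T^{mk}$ converges uniformly on $\mathcal F_{\varepsilon_0}$, at a geometric rate, to a limit $T^\infty$ that does not depend on $T^0$. Moreover, $T^\infty(F)=0$.*

*(b) For $1\le m\le\infty$, $\varepsilon\le\varepsilon_0$ and $G\in\mathcal F_\varepsilon$,*
$$\operatorname{dist}\big(T^{mk}(G),K(\varepsilon+\eta,T)\big)\le\eta .$$

*(c) $|IF(x;T^\infty,F)-\psi(x)|\le\eta$ for all $x$. If $T^0(F)=0$ and $T^0$ has an influence function, then for all $m\ge1$,*
$$|IF(x;T^{mk},F)-\psi(x)|\le\eta\,(1+|IF(x;T^0,F)|).$$

*(d) Let $G_n$ be the empirical distribution of a sample from $G$, and suppose that $P(T^0(G_n)\in C)\to1$ uniformly over $G\in\mathcal F_{\varepsilon_0}$. Then, with the same uniformity,*
$$T^\infty(G_n)-T^\infty(G)=\frac1n\sum_{i=1}^n\chi_G(X_i)+O_P(1/n),$$
*where the $\chi_G$ are uniformly bounded, $E_G[\chi_G]=0$, and $\chi_F=IF(\cdot\,;T^\infty,F)$.*

For location and for regression coefficients, (b) gives
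$$B(\varepsilon,T^{mk})\le B(\varepsilon+\eta,T)+\eta .$$
For scale and scatter it controls explosion and implosion together, because the largest eigenvalue is a convex function of $\Sigma$ and the smallest is concave. At a gaussian model the efficiency can be taken arbitrarily close to 1, since $\Psi$ is dense in $L^2(F)$.

The initial estimator needs only a bounded bias, and by (d) its rate of convergence plays no role in the limit. The target $T$ need not be continuous or easy to compute. Projection estimators (Maronna and Yohai 1993) and minimum distance estimators (He and Simpson 1993) are natural candidates. Part (d) may be compared with the uniform expansion of Salibián-Barrera and Zamar (2004) for MM-estimators of location, which covers $\varepsilon\le0.11$ when the breakdown point is 50%.

## 5 Concluding remarks

The bias of a k-step M-estimator depends on the kind of steps at least as much as on their number. With monotone steps and efficiency near 1, a small $k$ is far from optimal. With general steps, the efficiency and the bias curve can be chosen almost independently, and the iteration can be run to convergence without harm.

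These results have some limitations.

- The tolerance $\eta$ cannot be set to zero in general, because the slope of a bias curve at the origin is at least the gross-error sensitivity (see also He and Simpson 1993).
- Propositions 4 and 5 give no bound on $k$. Their estimators are equivariant under the group in (M), but not necessarily under reflections or general affine maps.
- All efficiencies are asymptotic. By (4.1), the estimator of Proposition 3 cannot gain much over $T^0$ until the sampling error is of order $h$ or less.

Our constructions show what is attainable, and we do not propose them for small samples.

## 6 Appendix: proofs

**Proof of Proposition 1.** The right-hand side of (2.2) is nondecreasing in $b_{j-1}$. It bounds the update from above for every $G\in\mathcal F_\varepsilon$, and it is approached when $H$ is a point mass tending to $+\infty$. Together with symmetry this gives (2.2). The same argument gives (3.2).

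Write $IF_j$ for the influence function of $T^j$. Differentiating (2.1) yields
$$IF_j=\psi_j+\alpha_jIF_{j-1},\qquad \alpha_j=1-E[X\psi_j(X)]\in[0,1], \tag{6.1}$$
with $IF_0=\sqrt{\pi/2}\,\operatorname{sign}$. By induction $E[X\,IF_j]=1$. Hence efficiency $e$ corresponds to $E[(IF_k-X)^2]=1/e-1$.

*Lower bound.* Let $\gamma=\sup|IF_k|$. If $e\ge1-\delta\ge1/2$ then $P(|X|>\gamma+1)\le2\delta$, so $\gamma\ge(1-o(1))c_\delta$. By (6.1), for small $\delta$ some $j$ has $\psi_j(\infty)\ge c_\delta/(2k)$.

By (P), for $b\ge0$ the number $\lambda=-E[\psi_i(X-b)]$ satisfies $0\le\lambda\le\min(b,\psi_i(\infty))$. Thus (2.2) gives both $b_i\ge\varepsilon\psi_i(\infty)$ and $b_i\ge2\varepsilon b_{i-1}$. Use the first inequality for $i=j$ and the second for $i>j$.

*Upper bound.* Since $1-2\varepsilon>1-q$, we can choose $z$, then an integer $N$, and then $r^*$, such that
$$\sigma:=2(1-\varepsilon)\Phi(z)-1>0,\qquad \sigma(1-q^N)\ge(1-q)\{1+NP(|X|>r^*)\}. \tag{6.2}$$
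Note that $z>b_0$.

Let $c=c_\delta$, and let $J\ge0$ satisfy $J=0$ or $cq^J\ge r^*$. Put $r_j=c$ for $j\le0$, $r_j=cq^j$ for $0\le j\le J$, and $r_j=0$ for $j>J$. Define
$$f_0(x)=[x]_c,\qquad f_j(x)=[x]_{r_{j-N}}-[x]_{r_j}\quad(j\ge1),\qquad W_j=E[f_0'+\dots+f_j'].$$
We use the steps $f_j/W_j$ for $j=0,\dots,J+N$. They satisfy (P), because $E[f_j'(X-t)]\le P(|X|\le c)=W_0\le W_j$.

By (6.1), the influence function after step $j$ is $(f_0+\dots+f_j)/W_j$. Also,
$$f_0+\dots+f_j=[x]_c+\sum_{i=j-N+1}^{j}\big([x]_c-[x]_{r_i}\big).$$
Hence $W_j\le1+NP(|X|>r_j)$, and the final influence function is Huber's $[x]_c/W_0$. Its efficiency satisfies $1/e-1\le E[(|X|-c)_+^2]/W_0^2=o(\delta)$.

Consider a step $([x]_R-[x]_r)/W$ and a number $t\ge R+z$. We have $X-t\le-R$ with probability at least $\Phi(z)$. So the recursion (2.2) maps $t$, and hence every smaller number, to at most
$$t-\sigma(R-r)/W. \tag{6.3}$$
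It follows that the bias is at most $c+z$ after each step $j<N$. If $N\le j\le J$ and the bias before step $j$ is at most $r_{j-N}+z$, then by (6.2) and (6.3) it is at most $qr_{j-N}+z$ afterwards. After step $J$ it is therefore at most $r_{J+1-N}+z$, and by (6.3) the remaining steps preserve this bound.

For $k>N$, take the largest admissible $J\le k-N-1$ and add zero steps if necessary. Then either $J=k-N-1$ or $cq^{J+1}<r^*$. So the bias is at most $z+q^{k-2N}c+q^{-N}r^*$. For $k\le N$, the step $f_0/W_0$ alone gives this bound. ∎

**Proof of Proposition 2.** Put $\Lambda=\log(1/\delta)$ and $M(f)=E[f(X)(X^2-1)]/2$. The influence function $U_j$ of $(S^j)^2$ satisfies
$$U_j=\rho_j-1+\alpha_jU_{j-1},\qquad \alpha_j=1-M(\rho_j)\in[0,1]. \tag{6.4}$$
Each $U_j$ is nondecreasing in $|x|$, with mean zero and $M(U_j)=1$. Also $|U_0|\le3$. With $w_j=\alpha_{j+1}\cdots\alpha_k$ we have $0\le w_0\le\dots\le w_k=1$, and for each $J$,
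$$U_k=w_JU_J+\sum_{j>J}w_j(\rho_j-1). \tag{6.5}$$
Put $D(x)=U_k(x)-(x^2-1)$. Then $E[D^2]=2/e-2$, which is at most $4\delta$ when $e\ge1-\delta\ge1/2$. Finally, $v_j\ge1$ for all $j$.

*Fixed $k$.* As before, $E[D^2]\le4\delta$ forces $\sup U_k\ge(2-o(1))\Lambda$. With $p_j=\rho_j(\infty)-1$ this gives $\sum p_j\ge\Lambda$ for small $\delta$. By (3.2), $v_k\ge\varepsilon^k\prod(1+p_j)\ge\varepsilon^k\Lambda$. Conversely, one step with $\rho$ proportional to $\min(x^2,3\Lambda)$ has $E[D^2]=o(\delta)$ and $v_1=O(\Lambda)$. The other steps can be taken as $\rho\equiv1$.

*Lower bound in (3.3).* Let $q_j=1-E[\rho_j(\sqrt\delta X)]\in[0,1]$. The density of $\sqrt\delta X$ with respect to $\Phi$ is at most $\delta^{-1/2}$, so $E|D(\sqrt\delta X)|\le2$. Since $E[U_0(\sqrt\delta X)]\le0$, (6.5) gives
$$\sum_jw_jq_j\le-E[U_k(\sqrt\delta X)]\le3. \tag{6.6}$$
Put $\kappa=\log(1/\varepsilon)$ and $y_j=\min(\log v_j,\Lambda)\ge0$. The recursion (3.2) is monotone, and
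$$1-(1-\varepsilon)q_j+\varepsilon p_j\ge\{1-(1-\varepsilon)q_j\}(1+\varepsilon p_j)\ge\varepsilon^{q_j}(1+\varepsilon p_j).$$
Therefore
$$y_j\ge\min\{\Lambda,\ y_{j-1}+\log(1+\varepsilon p_j)-\kappa q_j\}.$$

Let $W=6\kappa/\Lambda$, and let $J\ge0$ be the first index with $w_{J+1}\ge W$. By (6.6), $\kappa\sum_{j>J}q_j\le\Lambda/2$. If $y_j=\Lambda$ for some $j>J$, then $y_k\ge\Lambda/2$ and we are done. Otherwise, summation by parts gives
$$y_k\ge\sum_{j>J}w_j(y_j-y_{j-1})\ge\sum_{j>J}w_j\log(1+\varepsilon p_j)-3\kappa. \tag{6.7}$$

Next we bound the first term of (6.5). With $\phi=\Phi'$, the identity $M(U_J)=1$ reads $\int_0^\infty t\phi(t)\,dU_J(t)=1$. Since $U_J$ has mean zero,
$$U_J(x)\le\int_{[0,|x|]}P(|X|\le t)\,dU_J(t)\le2e^{x^2/2}.$$
Either $J=0$ or $w_J<W$. In both cases $w_JU_J(x)\le3$ for $|x|\le L:=\sqrt{2\log(1/W)}$.

Put $K=L/\log L$ and $r_j=E[\rho_j(KX)]-1$. By (R), $0\le r_j\le\min(p_j,K^2)$. Conditionally on $K|X|\le L$, the density of $KX$ with respect to $\Phi$ is at most $2/W$. So the conditional mean of $|D(KX)|$ is at most $4\sqrt\delta/W\le1$. Conditioning can only lower the mean of $\rho_j(KX)$, so (6.5) yields
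$$\sum_{j>J}w_jr_j\ge K^2E\big[X^2\,\big|\,|X|\le\log L\big]-5=(1-o(1))K^2 .$$
By concavity, $\log(1+\varepsilon p_j)\ge(r_j/K^2)\log(1+\varepsilon K^2)$. Inserting this in (6.7) gives $y_k\ge(1-o(1))\log\log\Lambda$, uniformly in $k$, as claimed.

*Upper bound in (3.3).* We write all functions in terms of $z=x^2$, with $Z=X^2$, and use $\|\cdot\|_2$ for the norm of $L^2(\Phi)$. Then $M(f)=E[Zf'(Z)]$, and the last condition in (R) becomes
$$E[(\rho-z\rho')(Z/v)]\ge0\quad\text{for all }v>0. \tag{6.8}$$
Let $c=3\Lambda$, $b=10\log\Lambda$ and $f(z)=z\wedge c-z\wedge b$. Then $M(f)=E[Z;\,b<Z<c]$ is of exact order $\Lambda^{-5}\sqrt b$. Put $U^*=(f-E[f])/M(f)$, so that $\|U^*\|_2=O(\Lambda^6)$.

By a *step at level $a$* we mean $\rho(z)=(z\wedge a)/E[Z\wedge a]$. Functions that rise steeply at the origin were used by Croux (1994) to raise the breakdown point of scale M-estimators at little cost in efficiency. Such a step satisfies (R), and $\rho(\infty)-1$, $M(\rho)$ and $\|\rho-1\|_2^2$ are all $O(\sqrt a)$. For $a$ below a small constant $a^*=a^*(\varepsilon)$, (3.2) gives
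$$v_j\le\frac{1+\varepsilon av_{j-1}}{E[Z\wedge a]}\le\frac2a+\tau v_{j-1},\qquad\tau=\frac{1+\varepsilon}2. \tag{6.9}$$
The construction has four stages. We write $U$ and $v$ for the current values of $U_j$ and $v_j$.

(i) Take $\lceil\Lambda^7\rceil$ steps with $\rho=1+(f-E[f])/(b+1)$, for which $\rho-z\rho'\ge0$. Each step multiplies $U-U^*$ by $1-M(f)/(b+1)$, and multiplies $v$ by at most $1+c$. Afterwards $\|U-U^*\|_2=O(\delta)$ and $\log v=O(\Lambda^8)$.

(ii) Take $\lceil\Lambda^9\rceil$ steps at level $\delta^4$. Each changes $U$ by $O(\delta)$ in $L^2$, so afterwards $\|U-U^*\|_2=o(\sqrt\delta)$. By (6.9), $v=O(\delta^{-4})$.

(iii) Take $\lceil\Lambda^{5/4}\rceil$ steps at level $\Lambda^{-3}$, which gives $v=O(\Lambda^3)$. Then multiply the level by $\tau^{-1/2}$ at each step, for as long as it stays below $a^*$. By (6.9) the product of the level and $v$ stays bounded, so that finally $v=O(1)$.

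By (6.4), stage (iii) replaces $U$ by $AU+g-E[g]$. Here $A$ is the product of its factors $\alpha_j$, the function $g$ is a combination of its $\rho_j$ with coefficients in $[0,1]$, and $M(g)=1-A$. The square roots of its levels sum to $O(\sqrt{a^*})+o(1)$. For small $a^*$ and $\delta$ we therefore have $A\ge1/2$ and $g(\infty)-E[g]\le1/4$. Also $0\le g'=O(\Lambda^{17/4})$, and $g$ is constant beyond $a^*$.

(iv) Put $\omega=M(f)/A$ and $M_c=E[Z;\,Z<c]$. Take one last step with
$$\rho(z)=1+\frac{z\wedge b-\omega g(z)-E[Z\wedge b-\omega g(Z)]}{M_c}.$$
For small $\delta$ we have $\omega g'\le1$ and $M_c\ge E[Z\wedge b]$. So $\rho$ is nondecreasing and nonnegative, and
$$M_c(\rho-z\rho')\ge b\,1\{z>b\}+\omega\{E[g]-g(z)\}.$$
For $v\ge1$ this gives (6.8), because $E[g(Z/v)]\le E[g]$. For $v<1$ it gives (6.8) as well, because $\omega\le2E[Z;Z>b]\le4bP(Z>b)$.

The factor $\alpha$ of the last step equals $\omega/M_c$. By (6.4), the final influence function is $(z\wedge c-E[Z\wedge c])/M_c$, up to $o(\sqrt\delta)$ in $L^2$. Hence $E[D^2]=o(\delta)$. The last step multiplies $v$ by at most $\rho(\infty)=O(b)$, so $v_k=O(\log\Lambda)$. ∎

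**Proof of Proposition 3.** The function $\lambda(t)=E_G[\psi(X-t)]$ is nonincreasing, and $t+h\lambda(t)$ is nondecreasing. Let $t_0=T^0(G)$, and suppose that $\lambda(t_0)\ge0$; the other case is symmetric. The backward iterates $t_j=t_{j-1}-h\lambda(t_{j-1})$ decrease, so the $\lambda(t_j)$ increase. The forward iterates are $s_m=t_m$ and $s_{j-1}=s_j+h\lambda(s_j)$.

If $s_j\ge t_j$, then $s_{j-1}\ge t_j+h\lambda(t_j)\ge t_{j-1}$, and
$$s_{j-1}-t_{j-1}\le s_j-t_j+h\{\lambda(t_j)-\lambda(t_{j-1})\}.$$
By induction and summation, $0\le s_0-t_0\le h\{\lambda(t_m)-\lambda(t_0)\}\le h\sup|\psi|$. This is (4.1). Finally, a backward step multiplies $IF-\psi$ by $1+h$, and a forward step multiplies it by $1-h$. ∎

**Preliminaries for Propositions 4 and 5.** Let $\mathcal M$ be the compact metrizable space of probability measures on the one-point compactification of $\mathcal X$. The group fixes the added point, and functions in $\Psi$ extend continuously to it. We write $\nu(f)$ for $\int f\,d\nu$. The map $(\nu,\theta)\mapsto\nu^\theta$ is continuous, and $(\nu^\theta)^u=\nu^{\theta\circ u}$.

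For a scalar or vector valued map $A$ on $\mathcal M$, and $\nu,\mu\in\mathcal M$, put
$$A_{\nu,\mu}(\theta,h)=A\big(((1-h)\nu+h\mu)^\theta\big),\qquad(\theta,h)\in\Theta\times[0,1].$$
Call $A$ *regular* if it is continuous and these functions are smooth, with every derivative bounded on compact sets uniformly in $\nu$ and $\mu$. Limits of regular maps refer to the norm
$$\|A\|=\sup_{\nu,\mu}\{|A_{\nu,\mu}(0,0)|+|\nabla A_{\nu,\mu}(0,0)|\}.$$
By a change of base point, convergence in this norm implies $C^1$ convergence of the $A_{\nu,\mu}$ on compact sets, uniformly in $\nu$ and $\mu$.

A *cylinder map* is a smooth function of finitely many $\nu(f_i)$ with $f_i\in C_c^\infty(\mathcal X)$. Cylinder maps are regular, and each is a limit of polynomials in the $\nu(f_i)$. By the Stone–Weierstrass theorem they are uniformly dense in the continuous maps on $\mathcal M$. Composing with smooth cutoffs shows that they separate disjoint closed sets and provide partitions of unity.

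A *move* is a regular map $A:\mathcal M\to\Theta$. It updates an estimate $\theta$ to $\hat A_\nu(\theta)=\theta\circ A(\nu^\theta)$. Carrying out $A$ and then $B$ gives the move
$$(A*B)(\nu)=A(\nu)\circ B(\nu^{A(\nu)}),$$
and by the chain rule this operation is jointly continuous. A step (4.2) is the move $\nu\mapsto\nu(\psi_j)$. Let $\mathcal S$ be the set of moves that are limits of finite compositions of steps. It is closed under $*$ and under limits.

A regular $V:\mathcal M\to\mathbb R^q$ defines, for each $\nu$, the differential equation
$$\dot\theta=L_\theta V(\nu^\theta)=\theta\circ V(\nu^\theta)-\theta. \tag{6.10}$$
Its solutions have bounded speed in a left invariant Riemannian metric. So they exist for all times, and on bounded time intervals they stay in compact sets that do not depend on $\nu$. Let $e^{tV}(\nu)$ be the solution at time $t$ starting from $0$. This is a move, and its update map is the flow of (6.10).

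The Lie bracket of two vector fields of the form (6.10) again has this form, with
$$[V,W]=D_VW-D_WV+\operatorname{ad}_VW. \tag{6.11}$$
Here $D_\zeta A(\nu)$ is the derivative of $A(\nu^\theta)$ at $\theta=0$ in the direction $\zeta$, and $\operatorname{ad}$ is the bracket of the Lie algebra of $\Theta$.

**Lemma.** *Assume (M). If $V$ is regular and is a limit of cylinder maps, then $e^{tV}\in\mathcal S$ for all real $t$.*

*Proof.* For regular $V,W$, with $t>0$ and $\tau=\sqrt{t/n}$, we have the Euler, Trotter and commutator formulas
$$(tV/n)^{*n}\to e^{tV},\qquad(e^{tV/n}*e^{tW/n})^{*n}\to e^{t(V+W)},$$
$$(e^{\tau V}*e^{\tau W}*e^{-\tau V}*e^{-\tau W})^{*n}\to e^{t[V,W]}.$$
Indeed, by Taylor's formula each of the $n$ factors differs from the limiting flow over time $t/n$ by $O(n^{-3/2})$, in $C^1$ on compact sets of $(\theta,h)$. Gronwall's inequality, applied to the maps and their first derivatives, makes the total error $O(n^{-1/2})$. The constants depend only on bounds for finitely many derivatives, so they are uniform in $\nu$ and $\mu$. Gronwall's inequality also shows that $V_n\to V$ implies $e^{tV_n}\to e^{tV}$.

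Let $\mathcal L$ be the set of regular $V$ with $e^{tV}\in\mathcal S$ for all real $t$. By the above, $\mathcal L$ is a Lie algebra, it is closed under limits, and it contains $\nu\mapsto\nu(\psi)$ for every $\psi\in\Psi$. It suffices to show that $\mathcal L$ contains all polynomial maps.

Let $\xi$ be the generator of $\{a_s\}$, and write $P_s(\nu)=P(\nu^{a_s})$, so that $dP_s/ds=D_\xi P_s$. By normality, $\operatorname{ad}_\xi$ takes values in $\mathbb R\xi$. Hence $\operatorname{ad}_\xi^2=0$ and $\operatorname{Ad}(a_s)=I+s\operatorname{ad}_\xi$.

We first show that $P\xi\in\mathcal L$ for every scalar polynomial $P$. This holds in degree at most one. Suppose it holds up to degree $l$. Let $P$ have degree $l$, and let $Q(\nu)=\nu(f)$ with $f\in C_c^\infty(\mathcal X)$. Put $R_s=P_{-s}Q_s$. By (6.11),
$$\frac{dR_s}{ds}\,\xi=(P_{-s}D_\xi Q_s-Q_sD_\xi P_{-s})\,\xi=[P_{-s}\xi,\,Q_s\xi]\in\mathcal L .$$
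Both $R_s$ and $dR_s/ds$ are norm continuous in $s$. Passing to the limit in Riemann sums, we get $(PQ-R_s)\xi\in\mathcal L$ for all $s$.

We now average $R_s$ away. Let $m_\nu(s)=\nu^{a_s}(\operatorname{supp}f)$. By (M) and Fubini's theorem, $\int m_\nu(s)\,ds$ is bounded uniformly in $\nu$. Differentiating $P_{-s}(\nu^\theta)$ or $Q_s(\nu^\theta)$ at $\theta=0$ produces a factor $\operatorname{Ad}(a_{\pm s})=O(s)$. Every term in $R_s$ and its first derivatives contains an integral of $f$ or of a derivative of $f$. So for $s\ge1$,
$$|(R_s)_{\nu,\mu}(0,0)|+|\nabla(R_s)_{\nu,\mu}(0,0)|\le\text{const}\cdot s\,\{m_\nu(s)+m_\mu(s)\}.$$
It follows that
$$\Big\|\frac1{\log S}\int_1^SR_s\,\frac{ds}s\Big\|=O\Big(\frac1{\log S}\Big). \tag{6.12}$$
Thus there are convex combinations of the $R_s$ with arbitrarily small norm, and $PQ\xi\in\mathcal L$. This completes the induction.

Now let $\zeta\in\mathbb R^q$, let $P$ be any polynomial, and let $Q$ be as above. By (6.11),
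$$[P\xi,\,Q_s\zeta]=P\,\frac{dQ_s}{ds}\,\zeta-Q_s(D_\zeta P)\,\xi+PQ_s\operatorname{ad}_\xi\zeta .$$
The left-hand side lies in $\mathcal L$. So do the last two terms, which are polynomial multiples of $\xi$. Integrating gives $P(Q-Q_s)\zeta\in\mathcal L$. By (6.12) with $P=1$, the $Q_s$ have convex combinations of arbitrarily small norm. Hence $PQ\zeta\in\mathcal L$. Together with the constants, these maps span all polynomial maps. ∎

We need one more observation. Let $K\subset C\subset\Theta$ be compact and convex, and let $C'$ be a compact neighborhood of $C$ in $\Theta$. If $\theta\circ V(\nu^\theta)\in K$ for all $\theta\in C'$, then every solution of (6.10) with $\theta(0)\in C$ satisfies
$$\theta(t)\in e^{-t}\theta(0)+(1-e^{-t})K\qquad(t\ge0). \tag{6.13}$$
Variation of constants gives this for as long as $\theta(t)\in C'$, and (6.13) itself keeps the solution in $C$.

**Proof of Proposition 4.** We may assume that $\eta$ is small. Choose a compact convex $C\subset\Theta$ that contains $T^0(\mathcal G)$ and the $\eta$-neighborhood of $T(\mathcal G)$, and a compact neighborhood $C'$ of $C$. The set $\{G^\theta:G\in\mathcal G,\theta\in C'\}$ is compact, and $T$ is continuous on it. Since $\theta\circ T(G^\theta)=T(G)$, there is a cylinder map $V$ with
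$$|\theta\circ V(G^\theta)-T(G)|\le\eta/3\qquad(G\in\mathcal G,\ \theta\in C').$$
By (6.13), for large $t$ the move $e^{tV}$ takes $T^0(G)$ to within $2\eta/3$ of $T(G)$, for all $G\in\mathcal G$. By the Lemma, this move is a limit of finite compositions of steps. ∎

**Verification of (F).** In the four models the maps $\theta^{-1}$ are affine. Let $\theta_n$ leave every compact set. Along a subsequence, the coefficients of $\theta_n^{-1}$ either converge or tend to infinity in norm. In the first case the limit is a singular affine map, so the limit of $F^{\theta_n}$ lives on a hyperplane. In the second case, normalize the coefficients and pass to a further subsequence. Then $\theta_n^{-1}x\to\infty$ for all $x$ outside some hyperplane, so the vague limit is zero.

**Proof of Proposition 5.** Write $K(\varepsilon)=K(\varepsilon,T)$. Put $\mathcal N_\varepsilon=\{\nu\in\mathcal M:\nu\ge(1-\varepsilon)F\}$, which is compact and contains $\mathcal F_\varepsilon$, and let $\mathcal N=\mathcal N_{\varepsilon_0}$. By decreasing $\eta$ and enlarging $C$, we may assume that $C$ is convex and contains the $\eta$-neighborhood of $K(\varepsilon_0+\eta)$. Let $C'$ be a compact neighborhood of $C$ in $\Theta$.

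Choose $r>0$ with $2r\sup_{\theta\in C'}|L_\theta|\le\eta/4$. By (4.3) there is a closed ball $B\subset C$ around $0$ such that, for $\theta,u\in B$,
$$|F^\theta(\psi)|<r/2,\qquad|\theta^{-1}\circ u|<r/2,\qquad\langle\theta,L_\theta F^\theta(\psi)\rangle\le-|\theta|^2/2. \tag{6.14}$$
For $0<\eta_1\le\eta/4$, let $K_1(\varepsilon)$ be the closed $\eta_1$-neighborhood of $K(\varepsilon+\eta_1)$. This is a convex set. We take $\eta_1$ so small that $K_1(0)\subset B$.

*Step 1: a weight function.* There is a compact $C_0\subset\Theta$ such that the closure of $\{\nu^\theta:\nu\in\mathcal N,\theta\notin C_0\}$ does not meet $\mathcal N$. Otherwise some element of $\mathcal N$ would dominate $(1-\varepsilon_0)F'$, where $F'$ is a limit point in $\mathcal M$ of $F^\theta$ as $\theta$ leaves every compact set. By (F) its mass would be at least $2(1-\varepsilon_0)>1$.

So there is a cylinder function $w\ge0$ that is positive on $\mathcal N$, with $w(\nu^\theta)=0$ for $\nu\in\mathcal N$ and $\theta\notin C_0$.

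*Step 2: a smooth substitute for $T$.* For $\mu\in\mathcal M$, let $G_\mu$ be obtained from $\mu$ by moving its mass at infinity to a fixed point of $\mathcal X$. Put $t_\mu=T(G_\mu)$, or $t_\mu=0$ if this is undefined. We claim that $\mu$ has a neighborhood $O_\mu$ with the following property: if $\theta\in C_0$, $\varepsilon\le\varepsilon_0$, and some element of $O_\mu$ dominates $(1-\varepsilon)F^\theta$, then $\theta\circ t_\mu\in K_1(\varepsilon)$.

If not, there are counterexamples $(\mu_n,\theta_n,\varepsilon_n)\to(\mu,\theta,\varepsilon)$. Then $\mu\ge(1-\varepsilon)F^\theta$, so $G_\mu=G^\theta$ for some $G\in\mathcal F_\varepsilon$. Hence $\theta_n\circ t_\mu\to T(G)\in K(\varepsilon)$. Since $K(\varepsilon)\subset K(\varepsilon_n+\eta_1)$ for large $n$, this is a contradiction.

Take a finite subcover $O_{\mu_i}$ and a subordinate partition of unity $\pi_i$ of cylinder functions, and put $V_0=\sum_i\pi_it_{\mu_i}$. Since $u\mapsto\theta\circ u$ is affine,
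$$\theta\circ V_0(\nu^\theta)\in K_1(\varepsilon)\qquad(\nu\in\mathcal N_\varepsilon,\ \varepsilon\le\varepsilon_0,\ \theta\in C_0).$$

We restore equivariance by averaging over the group, as in Pitman's estimator. With $d\theta$ a left Haar measure and $C_1=(C')^{-1}\circ C_0$, put
$$V_1(\nu)=\frac{\int_{C_1}(\theta\circ V_0(\nu^\theta))\,w(\nu^\theta)\,d\theta}{\int_{C_1}w(\nu^\theta)\,d\theta}.$$
On the compact set $\{\nu^u:\nu\in\mathcal N,u\in C'\}$ the denominator is at least some $d_0>0$. To define $V_1$ on all of $\mathcal M$, apply to the denominator a smooth positive function that is the identity on $[d_0,\infty)$. Then $V_1$ is regular, and Riemann sums show that it is a limit of cylinder maps.

For $u\in C'$ we have $u\circ C_1\supset C_0$. Left invariance and Step 1 therefore give
$$u\circ V_1(\nu^u)=V_1(\nu)\in K_1(\varepsilon)\qquad(\nu\in\mathcal N_\varepsilon,\ \varepsilon\le\varepsilon_0,\ u\in C'). \tag{6.15}$$
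In particular $V_1(F)\in B$.

*Step 3: inserting $\psi$.* Let $\kappa:\mathbb R^q\to\mathbb R^q$ be smooth, with $\kappa(v)=v$ for $|v|\le r$ and $|\kappa|\le2r$. Put
$$V_2(\nu)=V_1(\nu)+\kappa\big(\nu(\psi)-V_1(\nu)\big),\qquad A=e^{sV_1}*e^{tV_2}.$$
By the Lemma, $A\in\mathcal S$.

Let $\nu\in\mathcal N$ and $\theta\in C$. By (6.13) and (6.15), the first factor of $A$ sends $\theta$ to
$$e^{-s}\theta+(1-e^{-s})V_1(\nu). \tag{6.16}$$
For $u\in C'$, the point $u\circ V_2(\nu^u)$ lies within $\eta/4$ of $V_1(\nu)$. So by (6.13),
$$|\hat A_\nu(\theta)-V_1(\nu)|\le\eta/4+e^{-t}\operatorname{diam}C .$$

Now take $\nu=(1-h)F+h\Delta_x$ and start from $0$. At $h=0$ the second flow begins in $B$. By (6.14) and (6.15), $V_2(\mu)=\mu(\psi)$ for all $\mu$ near $\{F^\theta:\theta\in B\}$. By (6.14) the solution $\theta(t)$ stays in $B$ and tends to $0$, uniformly in $s$. Its derivative $y(t)$ with respect to $h$ at $h=0$ satisfies
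$$\dot y=N(t)\,y+L_{\theta(t)}\big\{\psi(\theta(t)^{-1}x)-F^{\theta(t)}(\psi)\big\},$$
where $N(t)$ is the Jacobian of $\theta\mapsto L_\theta F^\theta(\psi)$ at $\theta(t)$. Here $y(0)$ is bounded by (6.16), $N(t)\to-I$, and the last term tends to $\psi(x)$, all uniformly in $s$ and $x$. Hence $y(t)\to\psi(x)$ with the same uniformity.

*Step 4: the cycle of steps.* Let $\eta_2>0$ be small. We make four choices in order.

- Take $t$ large.
- Take $s$ so large that $\hat A_\nu$ has a small Jacobian on $C$ for all $\nu\in\mathcal N$. This is possible by (6.16), since the second flow has a bounded Jacobian for fixed $t$.
- Take a finite composition of steps $A'$ close to $A$.
- Append the constant step $A'(F)^{-1}$, which is close to $0$.

We obtain a composition $Y$ of finitely many steps $\psi_1,\dots,\psi_k$ with $Y(F)=0$. For $\nu\in\mathcal N$ and $\theta\in C$ it satisfies
$$|\hat Y_\nu(\theta)-V_1(\nu)|\le\eta/2,\qquad|\partial_\theta\hat Y_\nu(\theta)|\le\eta_2,\qquad\sup_x|\chi(x)-\psi(x)|\le\eta_2, \tag{6.17}$$
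where $\chi(x)=\partial_hY((1-h)F+h\Delta_x)|_{h=0}$.

By (6.15) and (6.17), for $G\in\mathcal F_\varepsilon$ the map $\hat Y_G$ sends $C$ into the $3\eta/4$-neighborhood of $K(\varepsilon+\eta)$, which lies in the interior of $C$. It is a contraction, $T^{mk}(G)$ is its $m$-th iterate, and $\hat Y_F(0)=0$. This proves (a) and (b).

With $b=\partial_\theta\hat Y_F(0)$, the implicit function theorem and the chain rule give
$$IF(\cdot\,;T^\infty,F)=(I-b)^{-1}\chi,\qquad IF(\cdot\,;T^{mk},F)=\sum_{i<m}b^i\chi+b^m\,IF(\cdot\,;T^0,F).$$
Since $|b|\le\eta_2$, part (c) follows when $\eta_2$ is small enough.

*Step 5: sampling.* Whatever the distribution, the iterates within one cycle started in $C$ lie in a fixed compact convex subset of $\Theta$. Let $\Delta_n$ be the largest $C^1$ norm on that set of the $k$ functions
$$\theta\mapsto G_n^\theta(\psi_j)-G^\theta(\psi_j).$$
All $\theta$-derivatives of $\psi_j(\theta^{-1}x)$ are bounded on compact sets, uniformly in $x$. So Sobolev's inequality gives $E_G[\Delta_n^2]=O(1/n)$, uniformly in $G$.

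Apply Taylor's formula through the $k$ steps. It gives $\hat Y_{G_n}-\hat Y_G=O(\Delta_n)$ in $C^1(C)$. At $\theta_G=T^\infty(G)$ it also gives
$$\hat Y_{G_n}(\theta_G)-\theta_G=\frac1n\sum_{i=1}^n\tilde\chi_G(X_i)+O(\Delta_n^2),$$
where the $\tilde\chi_G$ are centered and uniformly bounded, and $\tilde\chi_F=\chi$. Thus, with probability tending to 1 uniformly in $G$, the map $\hat Y_{G_n}$ is a contraction of $C$, and $T^\infty(G_n)$ is its fixed point. This point lies within $O(\Delta_n)$ of $\theta_G$. Expanding the fixed point equation yields (d), with $\chi_G=(I-\partial_\theta\hat Y_G(\theta_G))^{-1}\tilde\chi_G$. ∎
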